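# Sparse Paths and Polynomial Travel in Unknown $n$-Dimensional Environments of Bounded Concavity Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a single-integrator point robot in an unknown $n$-dimensional environment whose obstacles may be non-convex, overlapping and unbounded. We introduce a local invariant, the *concavity rank*. It is at most $k$ when no more than $k$ convex obstacles are near any point, or when separated smooth obstacles have at most $k-1$ negative principal curvatures. Suppose that the rank is at most $k$ and that a path of clearance $\delta$ and length at most $L$, with $L\ge\delta$, joins the start to the target. We prove that there is then a path of clearance $3\delta/4$ along which at most $k+1$ coordinates are nonzero, in any orthonormal frame at the target with one axis through the start. This leads to a hybrid controller whose travel is at most $\delta(Cn^{3/2}L/\delta)^{k+1}$ for an absolute constant $C$, whereas arbitrary obstacles force travel of order $L^n$. The controller uses its exact position, a one-bit proximity sensor and a record of visited points. It knows neither $k$ nor $L$. For $2\le k\le n-1$, the exponent $k+1$ is optimal, even for randomized strategies. In sufficiently high dimension, deterministic strategies must also pay a factor $n^{k/2}$, up to logarithms, for each fixed $k\geq1$.

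## I. Introduction

A robot without a map has to reach its target using only what it senses along the way. Potential fields [1] may trap it in a local minimum. Navigation functions [2] avoid such traps but are built from a model of the obstacles. The reactive law of [3] needs no model, but requires convex obstacles that satisfy a curvature condition. Hybrid feedback gives global convergence among ellipsoids in $\mathbb R^n$ [4] and among non-convex obstacles in the plane [5].

Sawant, Polushin and Tayebi [6] treat unknown, separated convex obstacles in $\mathbb R^n$. Their robot passes each obstacle inside a two-dimensional plane through the target, so it never searches the ambient space. They leave non-convex obstacles in $\mathbb R^n$ as future work, and they give no bound on the distance travelled.

Travel bounds have been studied since the Bug algorithms [7]. Competitive analyses for rectangular obstacles appear in [8], [9]. For a disc among arbitrary planar obstacles, the optimal travel is quadratic in the length $L$ of a shortest path [10]. Brown Kramer and Sabalka [11] showed that, for arbitrary obstacles in $\mathbb R^n$ and a fixed clearance, the optimal worst-case travel has order $L^n$.

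Thus two dimensions of search suffice in convex environments, while general environments require all $n$. This paper identifies a geometric quantity that interpolates between the two cases. The contributions are the following.

1. *Sparse paths:* If the concavity rank is at most $k$, a feasible path can be replaced by one that lies in the $(k+1)$-dimensional coordinate subspaces, with a constant-factor loss of clearance and an $O(\sqrt n)$ loss of radius (Theorem 1). These subspaces do not depend on the obstacles. The number $k+1$ is sharp for $k\le n-1$.

2. *Travel polynomial in the dimension:* Under the same assumption, one controller reaches every feasible target with travel at most $\delta(Cn^{3/2}L/\delta)^{k+1}$ (Theorem 2). The bound involves neither the number nor the size of the obstacles. If the obstacle set is bounded and $k\le n-1$, the robot converges whenever the start and the target have clearance $\delta$ (Corollary 1).

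3. *Optimal exponent:* For $2\le k\le n-1$, no strategy improves the exponent $k+1$, even with randomization (Theorem 3).

4. *Necessary dependence on the dimension:* For fixed $k\ge1$ and $n$ at least a large multiple of $k\ln(nL/\delta)$, deterministic strategies need travel $n^{k/2}L(L/\delta)^k$, up to constants and logarithms (Theorem 4). This already holds for compact convex obstacles of which at most $k$ are near any point.

Several earlier ideas enter the proofs. Optimal *points* of a linear program with one reverse convex constraint can be found on edges of the polytope [12], and moving in the null space of the active constraints is a standard rounding device [13]. Gromov [14] relates partial convexity to the topology of plane sections. Theorem 1 is a statement of this kind for whole paths, with control of clearance and size. The cross-polytope scaled by $\sqrt n$ was used for hyperplane search in [15]. The search of growing regions follows [10], [11], and the lower bounds adapt the corridors of [11] and the layered adversary of [8]. The covering lemma behind Theorem 4 uses the exponential shifts of [16], [17], and is in the spirit of width–volume inequalities [18].

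Sections II and III give the notation and the problem. Section IV presents the controller and Section V analyzes it. Section VI contains the lower bounds, Section VII specializes to convex worlds, and Section VIII concludes. All proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\mathcal B_r(x)$ is the closed Euclidean ball. The set of vectors in $\mathbb R^n$ with at most $m$ nonzero coordinates is $\Sigma_m$. Throughout, $n\ge2$.

Fix a closed set $\mathcal O\subset\mathbb R^n$ and a margin $\delta>0$. The clearance and the truncated clearance are
$$d(x)=\operatorname{dist}(x,\mathcal O),\qquad D(x)=\min\{d(x),\delta\}.$$
Both are 1-Lipschitz.

### B. Concavity rank

**Definition 1.** The *concavity rank* of $\mathcal O$ at $x\notin\mathcal O$ is the least integer $k\ge0$ with the following property. For every $\beta>0$ there are $\varepsilon>0$ and a continuous map $Q:\mathcal B_\varepsilon(x)\to\mathbb R^{k\times n}$ such that
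$$D(y+v)\ge D(y)-\beta\|v\|^2 \tag{1}$$
whenever $y\in\mathcal B_\varepsilon(x)$, $Q(y)v=0$ and $\|v\|\le\varepsilon$.

In words, a step orthogonal to $k$ suitable directions loses no clearance to second order. The rank is always at most $n$, and it is $0$ where $d>\delta$.

**Lemma 1.**

1. A closed convex set has rank at most $1$ at every exterior point.
2. Suppose that $\mathcal O$ has a $C^2$ boundary and reach greater than $\delta$. If at most $q$ principal curvatures are negative at each boundary point, the rank is at most $q+1$. Here the curvatures of a solid ball are positive.
3. If $\mathcal O$ agrees on $\mathcal B_{2\delta}(x)$ with a finite union of closed sets, its rank at $x$ is at most the sum of their ranks at $x$.

In particular, the rank is at most $k$ everywhere if
$$\mathcal O\cap\mathcal B_{2\delta}(x)\ \text{ is a union of at most $k$ convex sets, for every } x. \tag{2}$$

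*Proof.* See Appendix A.

## III. Problem Formulation

The robot is a point with dynamics $\dot x=u$, and the obstacle set $\mathcal O$ is closed and unknown. A spherical robot reduces to this case by dilating the obstacles. The target is the origin. We use any orthonormal frame in which the initial position is $x_0=\|x_0\|e_1$, and we assume throughout that $d(x_0)\ge\delta$ and $d(0)\ge\delta$.

**Assumption 1.** There is an integer $k\ge1$ such that the concavity rank of $\mathcal O$ is at most $k$ at every $x\notin\mathcal O$.

For $L\ge\delta$, the instance $(\mathcal O,x_0)$ is *$L$-feasible* if a path of length at most $L$, on which $d\ge\delta$, joins $x_0$ to $0$. The upper bounds need only the following weaker condition:
$$x_0\text{ and }0\text{ are joined by a path in }\mathcal B_L(0)\text{ on which }d>7\delta/8. \tag{3}$$

The robot knows $\delta$ and its own position. Its obstacle sensor returns one bit, which tells whether $d(x)\ge\delta/2$. A point with this property is *clear*. The task is to guarantee the following.

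1. **Safety:** $d(x(t))\ge\delta/4$ at all times.
2. **Convergence:** $x(t)\to0$ in every feasible instance.
3. **Efficiency:** the *travel* is small in terms of $L$, $\delta$, $n$ and $k$.

The travel is the length of the trajectory. It is taken to be infinite if the trajectory does not converge to the target.

## IV. Hybrid Control for Obstacle Avoidance

### A. Hybrid control design

The controller has a *move-to-target* mode $(q=0)$ and a *search* mode $(q=1)$. Its input is
$$u=-\kappa(1-q)x+qa,\qquad \kappa>0, \tag{4}$$
where the stored unit vector $a$ points to the current waypoint $p$.

In the search mode, a jump occurs when $x=p$, and the update law below supplies the next waypoint. Waypoints equal to the current position are skipped. As soon as $\|x\|\le\delta/2$, the controller sets $q=0$ permanently. It is initialized with $q=1$ and an empty record of visited points.

### B. Sparse grids

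For $1\le m\le n$ and an integer $T\ge0$, define
$$h_m=\frac{\delta}{4\sqrt m},\qquad \mathcal G(m,T)=\{h_mz:\ z\in\mathbb Z^n\cap\Sigma_m,\ \|z\|_1\le T\}.$$
Two vertices are *neighbours* if they differ by $\pm h_me_i$ for some $i$. The *root* is $r_m=h_m\lfloor\|x_0\|/h_m\rfloor e_1$. It is clear, because it lies within $\delta/4$ of $x_0$.

### C. Update law

A *search* of $\mathcal G(m,T)$ is a depth-first traversal that starts with no vertex marked.

1. Move from $x_0$ to the root and mark it.
2. If the current vertex has an unmarked neighbour, move to one, mark it and read the sensor. If it is not clear, move back at once.
3. Otherwise, return to the vertex from which the current vertex was first entered. If the current vertex is the root, return to $x_0$ and end the search.

Steps 2 and 3 are repeated until the search ends. A search visits every vertex that is joined to the root by a chain of clear neighbours.

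Searches are run in rounds $i=1,2,\dots$. In round $i$, for $m=1,\dots,n$ in turn, the robot searches $\mathcal G(m,T)$ with the largest $T$ such that
$$\operatorname{card}\mathcal G(m,T)\le2^{\,i-m}. \tag{5}$$
The search is skipped if there is no such $T$ or if the grid does not contain $r_m$. Neither $k$ nor $L$ appears in this schedule.

## V. Convergence Analysis

The controller explores a very thin part of the space. The first result shows that this part contains a path.

**Theorem 1.** Let Assumption 1 and condition (3) hold, and put $m=\min\{k+1,n\}$. Then $x_0$ and $0$ are joined by a polygonal path in $\Sigma_m$ on which
$$d(x)>3\delta/4\qquad\text{and}\qquad\|x\|_1<7\sqrt n\,L.$$

*Proof.* See Appendix B.

The set of nonzero coordinates may change along the path. The proof pushes the entire path so as to decrease a strictly concave version of the $\ell_1$ norm. In a coordinate subspace of dimension at least $k+2$, the harmless directions contain a plane. The directions in which a point may be pushed therefore form a connected set, and the path does not tear.

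**Remark 1.** For $k\le n-1$, the number $k+1$ cannot be lowered. Take the wall $5\delta\le x_1\le6\delta$, remove the window $10\delta<x_i<20\delta$ $(i=2,\dots,k+1)$, and let $x_0=11\delta e_1$. Condition (2) holds, and every point of the window has at least $k+1$ nonzero coordinates.

**Theorem 2.** The controller of Section IV has the following properties.

i) For every closed $\mathcal O$, the robot keeps $d(x)\ge\delta/4$. The ball $\mathcal B_{\delta/2}(0)$ is forward invariant, and $x$ converges exponentially inside it.

ii) If Assumption 1 and condition (3) hold with $L\ge\delta$, the number of jumps is finite and $x(t)\to0$.

iii) Under the hypotheses of ii), with $m=\min\{k+1,n\}$, the travel is at most
$$\delta\left(1300\Big(\frac nm\Big)^{3/2}\frac L\delta\right)^{m}. \tag{6}$$

*Proof.* See Appendix C.

Every closed set satisfies Assumption 1 with $k=n$, so (6) includes the order $L^n$ of [11]. For bounded obstacles of smaller rank, condition (3) holds automatically.

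**Corollary 1.** Let Assumption 1 hold with $k\le n-1$. If $\mathcal O\subset\mathcal B_{L-\delta}(0)$ and $\|x_0\|\le L$, then (3) holds. Hence, among bounded obstacles of rank at most $n-1$, the robot converges from every initial position of clearance at least $\delta$.

*Proof.* See Appendix D.

The restriction $k\le n-1$ is necessary, since the shell of a large cube can separate the robot from the target.

## VI. Lower Bounds

The lower bounds allow a stronger sensor and unlimited memory. A *deterministic strategy* assigns to each instance a path that starts at $x_0$, avoids $\mathcal O$ and is parametrized by arc length. It must be causal in the following sense. If $\mathcal O$ is changed only at points farther than $\delta$ from the path traced up to length $t$, that part of the path does not change.

Such a robot may see all of $\mathcal O\cap\mathcal B_\delta(x)$, and it may know $k$ and $L$. It sees the occupied set, and not a decomposition of that set into pieces. A *randomized strategy* is a probability distribution over deterministic ones.

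**Theorem 3.** Let $2\le k\le n-1$ and $L\ge280k\delta$. For every randomized strategy there is an $L$-feasible instance satisfying (2) on which the expected travel is at least
$$\delta\left(\frac{L}{280k\delta}\right)^{k+1}.$$

*Proof.* See Appendix E.

For fixed $n$ and $2\le k\le n-1$, the optimal worst-case travel under Assumption 1 is therefore $\Theta(L^{k+1}/\delta^k)$.

The next result includes $k=1$, uses only convex obstacles, and shows that the power of $n$ must grow with $k$.

**Theorem 4.** Let $k\ge1$, $L\ge24\delta$, $\ell=\ln(nL/\delta)$ and $n\ge2500k\ell$. For every deterministic strategy there is an $L$-feasible instance such that:

i) $\mathcal O$ is a finite union of compact convex obstacles, and each ball of radius $2\delta$ meets at most $k$ of them;

ii) the travel is at least
$$\frac{L}{288}\left(\frac{\sqrt n}{10^4\,k^{5/2}\ell^{3/2}}\cdot\frac L\delta\right)^{k}.$$

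*Proof.* See Appendix F.

**Remark 2.** Fix $k$, let $L\ge24\delta$, and let $n\ge\ln^4(L/\delta)$ be sufficiently large. Then $\ell\le2n^{1/4}$. By Theorems 2 and 4, the optimal deterministic worst-case travel lies between $c_kn^{k/8}L(L/\delta)^k$ and $C_kn^{3k}L(L/\delta)^k$. In this regime it equals $n^{\Theta(k)}L(L/\delta)^k$.

## VII. Application to Convex Worlds

Convex obstacles with pairwise distances greater than $4\delta$ satisfy (2) with $k=1$. Theorem 1 shows that the coordinate planes contain a path, and Theorem 2 gives travel $O(n^3L^2/\delta)$, whatever the sizes of the obstacles.

The plane selection of [6] admits no bound of this form when $n\ge3$. Consider a long plank of fixed width and thickness whose middle crosses the segment from $x_0$ to $0$ obliquely. Place it symmetrically about the plane spanned by $x_0$ and its long axis. A short path passes beside the plank. However, the controller of [6] has a solution that stays in the plane of symmetry, and this solution must go around an end of the plank.

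A convex workspace boundary that is separated from the obstacles, as in [6], can be added at no cost. Let $\mathcal W$ be a closed convex set of permitted positions that contains $x_0$, $0$ and the $\delta$-neighbourhood of $\mathcal O$. Run the controller on a virtual point, and let the robot follow the projection of that point onto $\mathcal W$. Whenever the two points differ, both have clearance at least $\delta$, so their sensor readings agree. The projection does not increase length, and (6) remains valid.

## VIII. Conclusion

In an environment of concavity rank at most $k$, a robot needs to search only the coordinate subspaces of dimension $k+1$. For fixed $k$, this gives travel polynomial in the dimension among non-convex and overlapping obstacles. The exponent of $L/\delta$ is optimal for $2\le k\le n-1$.

Two quantitative gaps remain. The power of $n$ is located only between $k/2$ and $3(k+1)/2$. For $k=1$ in a fixed dimension, we have not shown that the quadratic bound is optimal. In addition, the controller assumes exact localization and single-integrator dynamics, and its memory grows with the grid being searched.

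## Appendix

### A. Proof of Lemma 1

If (1) holds with $d$ in place of $D$, it also holds for $D$.

1) For a convex set, $d$ is convex and is $C^1$ outside the set. Take $Q(y)=\nabla d(y)^\top$.

2) We may assume that $0<d(x)\le\delta$. Then $d$ is $C^2$ near $x$. The eigenvalues of its Hessian are $0$ and $\kappa_i/(1+d\kappa_i)$, where $\kappa_i$ are the principal curvatures at the nearest point [19, Sec. 14.6]. The denominators are positive by the assumption on the reach.

Let the rows of $N\in\mathbb R^{q\times n}$ span the negative eigenspace of $\nabla^2d(x)$. By continuity, $v^\top\nabla^2d\,v\ge-2\beta\|v\|^2$ near $x$ for all $v\in\ker N$. Stack $\nabla d(y)^\top$ and $N$ to form $Q(y)$, and apply Taylor's formula.

3) On $\mathcal B_\delta(x)$, the function $D$ is the minimum of the truncated clearances of the given sets. Stack their maps $Q$. ∎

### B. Proof of Theorem 1

Put $R=\sqrt nL$ and define
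$$\psi(x)=-\frac\delta8\sum_{i=1}^n\ln\Big(1+\frac{|x_i|}R\Big),\qquad\Phi=D+\psi.$$
Let $\Lambda$ be a Lipschitz constant of $\Phi$. For $c>0$, the set $\{\Phi\ge c\}$ is compact and disjoint from $\mathcal O$.

**Lemma 2.** Let Assumption 1 hold and let $c>0$. Let $P$ be a closed orthant of a coordinate subspace $E$ with $\dim E\ge k+2$, and let $\partial P$ be its boundary in $E$. If $b_0,b_1\in\partial P$ are joined by a path in $P\cap\{\Phi>c\}$, then they are joined by a polygonal path in $\partial P\cap\{\Phi>c\}$.

*Proof.* After reflecting coordinates, $P$ is the nonnegative orthant. Let $c_1>c$ be the minimum of $\Phi$ on the given path, and fix $c_0\in(c,c_1)$. For $t\ge c_1$, define the compact sets
$$Y=\partial P\cap\{\Phi\ge c_0\},\qquad P_t=P\cap\{\Phi\ge t\},\qquad Z_t=Y\cup P_t.$$

*Step 1: pushing a point.* The restriction of $\psi$ to $P$ is smooth. Choose $\mu>0$ such that its Hessian is at least $4\mu I$ at all points of $P$ within $\delta$ of $P_{c_1}$.

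Apply Definition 1 with $\beta=\mu$ and pass to a finite subcover of $P_{c_1}$. This gives a single $\varepsilon>0$ such that every $x\in P_{c_1}$ has a continuous map $Q_x:\mathcal B_\varepsilon(x)\to\mathbb R^{k\times n}$ satisfying (1). Decrease $\varepsilon$ so that $2\varepsilon\le\delta$ and $2\Lambda\varepsilon\le c_1-c_0$. Every point of $\partial P$ within $2\varepsilon$ of $P_{c_1}$ then belongs to $Y$.

For $x\in P_{c_1}$ and $y\in P\cap\mathcal B_\varepsilon(x)$, let
$$W_x(y)=\{w\in E:\ \|w\|=1,\ Q_x(y)w=0,\ \nabla\psi(y)^\top w\ge0\},$$
where $\nabla\psi$ is the gradient of the restriction. This is the unit sphere, or a closed hemisphere, of a subspace of dimension at least two. It is therefore connected and contains a pair of opposite vectors.

Let $\pi:E\to P$ replace negative coordinates by zero. For $w\in W_x(y)$ and $0\le\tau\le\varepsilon$, we claim that
$$\pi(y+\tau w)\in Y\quad\text{or}\quad\Phi(\pi(y+\tau w))\ge\Phi(y)+\mu\tau^2. \tag{7}$$
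If $y+\tau w\notin P$, its projection lies in $\partial P\cap\mathcal B_{2\varepsilon}(x)\subset Y$. Otherwise $\psi$ increases by at least $2\mu\tau^2$, while $D$ decreases by at most $\mu\tau^2$.

*Step 2: pushing a ball.* Choose $0<\sigma\le\varepsilon/2$ with $2\Lambda\sigma+\mu\sigma^2\le\mu\varepsilon^2$, and put $\theta=\mu\sigma^2$. For $t\ge c_1$ and $x\in P_t$, let
$$T_x=\{\pi(y+\varepsilon w):\ y\in P\cap\mathcal B_{2\sigma}(x),\ w\in W_x(y)\}.$$
The pairs $(y,w)$ in this definition form a compact set. That set projects onto a convex set with nonempty connected fibres, so it is connected. Hence $T_x$ is connected. Since $\Phi(y)\ge t-2\Lambda\sigma$, (7) gives $T_x\subset Z_{t+\theta}$.

Moreover,
$$\text{each }y\in Z_{t+\theta}\cap\mathcal B_{2\sigma}(x)\text{ is joined to }T_x\text{ by a path in }Z_{t+\theta}. \tag{8}$$
If $\Phi(y)\ge t+\theta$, use the path $\tau\mapsto\pi(y+\tau w)$ for any $w\in W_x(y)$, and apply (7). Otherwise $y\in\partial P$, so $y_i=0$ for some coordinate $i$ of $E$. From a pair of opposite vectors in $W_x(y)$, choose $w$ with $w_i\le0$. The same path then stays in $\partial P$, and hence in $Y$.

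*Step 3: extending a separation.* We show that every continuous map $\chi:Z_{t+\theta}\to\{0,1\}$ extends continuously to $Z_t$. For $x\in P_t$, let $\tilde\chi(x)$ be the value of $\chi$ on $T_x$. By (8),
$$\chi(y)=\tilde\chi(x)\qquad\text{for all }y\in Z_{t+\theta}\cap\mathcal B_{2\sigma}(x). \tag{9}$$
In particular, $\tilde\chi=\chi$ on $P_t\cap Z_{t+\theta}$.

Let $x,x'\in P_t$ with $\|x-x'\|\le\sigma$, and take $w\in W_x(x)$. By (7), the point $\pi(x+\sigma w)$ belongs to $Z_{t+\theta}$. It lies within $2\sigma$ of both $x$ and $x'$, so (9) gives $\tilde\chi(x)=\tilde\chi(x')$. Thus $\tilde\chi$ is continuous. The sets $P_t$ and $Z_{t+\theta}$ are closed, so $\tilde\chi$ and $\chi$ combine into a continuous map on their union $Z_t$.

*Step 4: conclusion.* Suppose that $b_0$ and $b_1$ lie in different components of $Y$. Since $Y$ is compact, some continuous $\chi:Y\to\{0,1\}$ separates them. For a large integer $J$, one has $Z_{c_1+J\theta}=Y$. Applying Step 3 $J$ times extends $\chi$ to $Z_{c_1}$. This set contains a path from $b_0$ to $b_1$, which is a contradiction.

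Hence $b_0$ and $b_1$ lie in one component of $\partial P\cap\{\Phi>c\}$. This set is relatively open in the polyhedron $\partial P$, so its components are polygonally connected. ∎

To prove the theorem, let $U=\{\Phi>3\delta/4\}$. On the path in (3), one has $\|x\|_1\le R$ and hence $\psi\ge-\delta/8$. That path lies in the open set $U$, so it can be replaced by a polygonal path in $U$.

Suppose that a polygonal path joins $x_0$ to $0$ in $U\cap\Sigma_j$, where $j\ge k+2$. Its endpoints lie in $\Sigma_1$. The parameters at which exactly $j$ coordinates are nonzero form finitely many open intervals, and the signs of all coordinates are constant on each of them. Each corresponding closed arc lies in a $j$-dimensional orthant and has its endpoints on the boundary of that orthant. Lemma 2 replaces it by a polygonal arc in $U\cap\Sigma_{j-1}$.

Descending from $j=n$ gives a polygonal path in $U\cap\Sigma_m$. On $U$ one has $d>3\delta/4$. Since $D\le\delta$, one also has
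$$\ln\Big(1+\frac{\|x\|_1}R\Big)\le\sum_i\ln\Big(1+\frac{|x_i|}R\Big)<2.$$
Therefore $\|x\|_1<(e^2-1)R<7R$. ∎

### C. Proof of Theorem 2

**Safety.** Every move in the search mode follows a segment of length at most $\delta/4$ with a clear endpoint. Hence $d\ge\delta/4$. The move-to-target mode acts only in $\mathcal B_{\delta/2}(0)$, where $d\ge\delta/2$ and $\dot x=-\kappa x$.

**Convergence.** Take the path of Theorem 1. For a point $x$ on it, let $F(x)$ be the smallest closed face of the cubical grid of mesh $h_m$ that contains $x$.

Each vertex of $F(x)$ has its support contained in that of $x$. It lies within $h_m\sqrt m=\delta/4$ of $x$, so it is clear. Its $\ell_1$ norm is at most $\|x\|_1+mh_m$. It therefore belongs to $\mathcal G(m,T_0)$, where
$$T_0=\lfloor28\sqrt{nm}\,L/\delta\rfloor+m.$$

The vertices of a face are connected by its edges, and $F(x')\supset F(x)$ for all $x'$ near $x$. Hence the vertices of all these faces lie in one connected set of clear vertices. This set contains $r_m$ and $0$. A search of $\mathcal G(m,T)$ with $T\ge T_0$ would thus visit the origin. Such a search is scheduled after finitely many jumps, so the robot enters $\mathcal B_{\delta/2}(0)$ and converges.

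**Travel.** Since $T_0+m\le30\sqrt{nm}\,L/\delta$,
$$N_0:=\operatorname{card}\mathcal G(m,T_0)\le\binom nm2^m\binom{T_0+m}m\le\left(60e^2\Big(\frac nm\Big)^{3/2}\frac L\delta\right)^m.$$
A search costs at most $\delta/2$ per vertex, including the moves between $x_0$ and the root. By (5), round $i$ costs at most $\delta2^{i-1}$, so the first $i$ rounds cost at most $\delta2^i$.

The search succeeds no later than the first round with $2^i\ge2^mN_0$. Switching to the final straight motion only shortens the route. The travel is therefore at most $2^{m+1}N_0\delta$. Since $m\ge2$ and $120\sqrt2\,e^2<1300$, this gives (6). ∎

### D. Proof of Corollary 1

Put $\alpha=\delta/(9L^2)$ and $\Theta(x)=D(x)+\alpha\|x\|^2$. Let $S$ be the component of $\mathcal B_L(0)\cap\{\Theta\ge\delta\}$ that contains $x_0$. On $S$ one has $d\ge8\delta/9$.

Let $x$ maximize $\Theta$ on $S$, and suppose that $\|x\|<L$. Apply Definition 1 with $\beta=\alpha/2$. Since $k\le n-1$, there is a unit vector $w\in\ker Q(x)$ with $x^\top w\ge0$. For all small $\tau\geq0$,
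$$\Theta(x+\tau w)\ge\Theta(x)+\alpha\tau^2/2.$$
These points belong to $S$, which contradicts the choice of $x$.

Thus $S$ meets the sphere $\|x\|=L$, and the same argument applies to the component of the origin. The sphere is connected, and $d\ge\delta$ on it. Hence $x_0$ and $0$ lie in one component of the relatively open set $\mathcal B_L(0)\cap\{d>7\delta/8\}$, which proves (3). ∎

### E. Proof of Theorem 3

Scale so that $\delta=1$, and put $N=\lfloor L/(140k)\rfloor\ge2$. We work with points $(z,y)\in\mathbb R\times\mathbb R^k$. For $n>k+1$, take the product with $\mathbb R^{n-k-1}$.

**Construction.** For $i\in\{0,\dots,N\}^k$, *tunnel* $i$ is the set $\mathbb R\times(40i+(-10,10)^k)$. The *connector* from $i$ to $i+e_l$ at the integer level $h$ is the box
$$|z-40h|<3,\qquad10\le y_l-40i_l\le30,\qquad|y_p-40i_p|<3\quad(p\ne l).$$

Divide the indices into two interlocking combs. The first contains the indices with $i_2=0$, and those with $0<i_2<N$ and $i_1$ even. The second contains all other indices. At level $0$, connect every two adjacent tunnels of the same comb.

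Add one *hidden* connector from $i$ to $i+e_1$, where $0\le i_1<N$ and $0<i_2<N$, at a level $1\le h\le N$. It joins the two combs, and the number of possible choices is
$$H=N^2(N-1)(N+1)^{k-2}\ge N^{k+1}/2\ge4.$$
Let $\mathcal O$ be the complement of all tunnels and connectors. Place the start and the target at $z=0$, on the axes of tunnels $0$ and $Ne_2$ respectively.

**Feasibility.** Following the axes through the hidden connector gives a path of clearance at least $3$. Its length is at most $40(2kN+2N+1)\le140kN\le L$.

**Condition (2).** A ball of radius $2$ meets at most one tunnel and at most one connector. Suppose first that it meets no connector. Inside the ball, $\mathcal O$ is then everything or the complement of one tunnel. The tunnel has $k$ pairs of parallel facets, and the ball reaches beyond at most one facet of each pair. This gives at most $k$ convex pieces.

Suppose that the ball meets a connector. Then $|y_p-40i_p|<7$ throughout the ball for $p\ne l$. Inside the ball, $\mathcal O$ is therefore the slab $10\le y_l-40i_l\le30$ minus a prism with $k$ pairs of parallel facets at distance $6$. This again gives at most $k$ convex pieces.

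**Travel.** Run a deterministic strategy in the world without a hidden connector, where it cannot approach the target. When a hidden connector is added, the run is unchanged until it comes within distance $1$ of that connector.

The $H$ candidates are at least $20$ apart. Order them by the time of first approach, placing those never approached last. The travel for the $j$-th candidate is at least $18(j-1)$. The average over all candidates is at least $9(H-1)\ge N^{k+1}$.

Averaging over the random choice of strategy shows that some candidate has expected travel at least $N^{k+1}\ge(L/(280k))^{k+1}$. ∎

### F. Proof of Theorem 4

Scale so that $\delta=1$. The next lemma allows the part of a wall that the robot has inspected to be covered by small convex obstacles with little overlap.

**Lemma 3.** Let $X$ be a set of at most $M$ points in a Euclidean space, where $M\ge1$, and put
$$A=64k(3M)^{1/k}\ln(3M).$$
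Then $X$ can be partitioned into sets $X_c$, each contained in a ball of radius $A$, such that every ball of radius $2$ meets at most $k$ of the sets $C_c=\operatorname{conv}X_c+\mathcal B_2(0)$.

*Proof.* For $c\in X$, let $\omega_c$ be independent exponential random variables with mean $\lambda=A^2/\ln(3M)$. Define the scores
$$s_c(y)=\omega_c-\|y-c\|^2,$$
and put $\theta=64kA$. Each $\omega_c$ exceeds $A^2$ with probability $1/(3M)$.

Fix $x\in X$, and suppose that $X$ has more than $k$ points. Condition on the value $t$ of the $(k+1)$-th largest score at $x$, and on the indices of the $k$ larger scores. These $k$ scores are then independent, each conditioned to exceed $t$. By the memoryless property, each is at most $t+\theta$ with probability at most $\theta/\lambda$. Hence the top $k+1$ scores lie within $\theta$ of one another with probability at most $(\theta/\lambda)^k=1/(3M)$.

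By a union bound, we can fix weights such that all $\omega_c\le A^2$ and, at each $x\in X$, at most $k$ scores are within $\theta$ of the largest. Assign each $x\in X$ to an index $c$ of largest score, which defines the sets $X_c$. For $x\in X_c$, one has $s_c(x)\ge s_x(x)\ge0$. Hence $X_c\subset\mathcal B_A(c)$.

Suppose that a ball of radius $2$ meets $C_{c_0},\dots,C_{c_k}$ for distinct indices. There are then points $y_j\in\operatorname{conv}X_{c_j}$ with $\|y_j-y_0\|\le8$. The function $f_j=s_{c_0}-s_{c_j}$ is affine, and its gradient has norm $2\|c_0-c_j\|\le4A+16$. Since $f_j(y_j)\le0$ and $A\ge4$,
$$\sum_{j=1}^kf_j(y_0)\le8k(4A+16)\le\theta.$$
At every point of $X_{c_0}$, however, all $f_j$ are nonnegative and at least one exceeds $\theta$. The affine function $\sum_jf_j$ therefore exceeds $\theta$ on $\operatorname{conv}X_{c_0}$, which is a contradiction. ∎

To prove the theorem, put
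$$G=\frac{\sqrt n\,L}{10^4k^{5/2}\ell^{3/2}},\qquad M=\lfloor G^k/3\rfloor,\qquad K=\lfloor L/24\rfloor.$$
If $M=0$, the empty world with $\|x_0\|=L$ suffices. Otherwise $KM\ge LG^k/288$, and we show that the travel is at least $KM$.

**Construction.** Write points as $(z,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $x_0=(6K+5,0)$. For $j=1,\dots,K$, the *full wall* $j$ is
$$I_j\times\mathcal B_{KM+5}(0),\qquad I_j=[6(K-j)+5,\ 6(K-j)+6].$$
A path of length $KM$ from $x_0$ cannot pass a full wall.

Let $\mathcal O_1$ consist of all full walls. Suppose that $\mathcal O_j$ has been defined, with walls $j,\dots,K$ still full, and run the strategy in $\mathcal O_j$. A run of finite length is extended as a constant path. Sample the arc-length interval $[(j-1)M,jM]$ at the midpoints of its $M$ unit subintervals, and let $X^j$ be the set of $y$-components of the samples.

Apply Lemma 3 to $X^j$. Define $\mathcal O_{j+1}$ by replacing full wall $j$ with the obstacles $I_j\times C_c$. These lie inside the full wall, and they contain all of its points within distance $3/2$ of the sampled portion of the run.

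By induction, the run up to length $(j-1)M$ has not passed wall $j-1$, and so has not sensed wall $j$. Causality shows that the runs in $\mathcal O_j$ and $\mathcal O_{j+1}$ agree up to length $jM$.

In the final world $\mathcal O=\mathcal O_{K+1}$, the robot has thus not passed the last wall after length $KM$. Consecutive walls are $5$ apart, so Lemma 3 gives statement i).

**Feasibility.** Since $3M\le G^k\le e^{k\ell}$, the radius in Lemma 3 satisfies
$$A\le64k^2\ell G\le\frac L{150}\sqrt{\frac n{k\ell}}.$$
Together with $n\ge2500k\ell$, this gives
$$\rho:=3A+L\le\frac L{25}\sqrt{\frac n{k\ell}}.$$

For a uniformly distributed unit vector $v\in\mathbb R^{n-1}$, a fixed unit vector $b$ and $t\ge0$, the spherical cap bound [20, Lemma 2.2] states that
$$\Pr(v^\top b\ge t)\le e^{-(n-1)t^2/2}.$$
For $\|y\|\le\rho$, it follows that
$$\Pr(v^\top y\ge L/8)\le e^{-625k\ell/256}<e^{-2k\ell}.$$
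There are at most $KM\le e^{2k\ell}$ samples in total. Some unit vector $v$ therefore satisfies $v^\top y<L/8$ for every sample of norm at most $\rho$.

Put $y^*=Lv/4$. If $X_c\subset\mathcal B_\rho(0)$, then
$$\operatorname{dist}(y^*,C_c)\ge L/4-L/8-2\ge1.$$
Otherwise every point of $C_c$ has norm greater than $\rho-2A-2>L$, and the distance is again at least $1$.

The polygonal path through $x_0$, $(6K+5,y^*)$, $(0,y^*)$ and $0$ consequently has clearance at least $1$. Its length is $6K+5+L/2\le L$. ∎

## References

[1] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, 1986.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, 1990.

[3] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robotics Research*, 2019.

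[4] S. Berkane, A. Bisoffi and D. V. Dimarogonas, "Obstacle avoidance via hybrid feedback," *IEEE Trans. Automatic Control*, 2022.

[5] M. Sawant, I. Polushin and A. Tayebi, "Hybrid feedback control design for non-convex obstacle avoidance," arXiv:2304.10598.

[6] M. Sawant, I. Polushin and A. Tayebi, "N-dimensional convex obstacle avoidance using hybrid feedback control (extended version)," arXiv:2403.11279.

[7] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, 1987.

[8] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoretical Computer Science*, 1991.

[9] A. Blum, P. Raghavan and B. Schieber, "Navigating in unfamiliar geometric terrain," *SIAM J. Computing*, 1997.

[10] Y. Gabriely and E. Rimon, "CBUG: A quadratically competitive mobile robot navigation algorithm," *IEEE Trans. Robotics*, 2008.

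[11] J. Brown Kramer and L. Sabalka, "Multidimensional online robot motion," arXiv:0903.4696.

[12] R. J. Hillestad and S. E. Jacobsen, "Linear programs with an additional reverse convex constraint," *Applied Mathematics and Optimization*, 1980.

[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, 1981.

[14] M. Gromov, "Sign and geometric meaning of curvature," *Rend. Sem. Mat. Fis. Milano*, 1991.

[15] A. Antoniadis, R. Hoeksma, S. Kisfaludi-Bak and K. Schewior, "Online search for a hyperplane in high-dimensional Euclidean space," arXiv:2109.04340.

[16] G. L. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," *Proc. SPAA*, 2013.

[17] G. L. Miller, R. Peng, A. Vladu and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," *Proc. SPAA*, 2015.

[18] L. Guth, "Volumes of balls in Riemannian manifolds and Uryson width," *J. Topology and Analysis*, 2017.

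[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
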